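# Minimax Limits for Multi-Group Quadratic Discriminant Analysis via Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection makes quadratic discriminant analysis feasible when the number of predictors $p$ exceeds the sample size $n$. The multi-group method MGQDA of Wang and Wang (2026) keeps only the group-specific Fisher directions and assumes that they are sparse. Its theory gives convergence to a projected population rule, which is generally not the Bayes rule. This leaves open how much is lost, and whether another classifier could recover the loss.

We answer both questions for a fixed number $G$ of Gaussian groups whose covariance matrices agree within a factor $\kappa$ and whose pairwise linear separations are at least $\Delta$. Suppose that the projection basis may have $s\ge G(G-1)$ nonzero rows and that $p>n+3G(G-1)/2$. Then the minimax error over all classifiers is at least the worst-case error of the population MGQDA rule, and exceeds it by $\mathcal O(\sqrt{s\log(ep/s)/n})$. Fix $\kappa>1$ and let $\Delta\to\infty$ with $\Delta^2+s\log(ep/s)=o(n)$. The minimax error is then the worst-case Bayes error raised to the power $K(K(\kappa))+o(1)$, where $K(x)=4x/(1+x)^2$ is the Kantorovich constant. The threshold $n=p$ is sharp: the exponent is strictly larger if $\liminf n/p>1$, and tends to one if $n/p\to\infty$.

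## 1 Introduction

Quadratic discriminant analysis (QDA) is the Bayes rule for Gaussian groups with unequal covariance matrices, but it has too many parameters for high-dimensional data. One remedy is to assume that both its linear and its quadratic coefficients are sparse. Cai and Zhang (2021) obtained nearly optimal rates under that assumption. They also showed that the excess error can stay bounded away from zero when $p\gtrsim n$, even with known means and diagonal covariances. Without structure, the worst-case error tends to that of a coin toss as $n/p\to0$ (Rohban et al., 2013).

A second remedy assumes much less. Gaynanova and Wang (2019) apply QDA after projecting two groups onto their own Fisher directions, and require only these directions to be sparse. Wang and Wang (2026) extend the method to $G$ groups, using $G(G-1)$ directions. Their Theorem 3 gives agreement with the projected population rule when $s^2\log(ps^2)=o(n)$, under further regularity conditions. The projection preserves the linear part of the two-group Bayes rule (Gaynanova and Wang, 2019) and the mean term of the Kullback–Leibler divergence (Chen and Kortje, 2024). However, it can miss the best direction for classification (Wu and Hao, 2022). To our knowledge, neither its worst-case loss nor the best error attainable under its sparsity assumption has been determined.

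We show that the projected rule is the exact minimax target when $p$ exceeds $n$ by a constant depending on $G$. Every Gaussian model has equivalent sparse versions on which no classifier can uniformly beat this rule. We then compute the worst-case loss in the error exponent, and prove that the loss can be reduced once $n/p$ stays above one. The first result adapts the reduction from a random rotation to a Gram matrix used by Eldan (2015) for inverse covariance estimation. The closest precedent for the second is Bickel and Levina (2004), who bound the loss of the independence rule under a common covariance by a single Kantorovich constant. Here that constant is composed with itself, and it limits every classifier.

Section 2 describes the projection and our constructions. Section 3 states the minimax results, Section 4 evaluates them numerically, and Section 5 discusses their scope. All proofs are in the Appendix.

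We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_g=(v^\top\Sigma_gv)^{1/2}$, and $e_j$ for a coordinate vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The standard normal density is $\varphi$ and its upper tail is $Q$. Positive constants $c,C$ may change between lines.

## 2 Methodology

Fix $G\ge2$ and positive group probabilities $\pi_g$, and put $\pi_*=\min_g\pi_g$. A *model* $P$ specifies $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ with $\Sigma_g\succ0$. A possibly randomized classifier $\hat h$ is trained on $n$ independent labelled observations. Its error $R(\hat h,P)$ on a new observation is averaged over the training sample.

### 2.1 Background and Motivation

Write the between-group covariance as $\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{p\times(G-1)}$. The MGQDA basis is $\Theta=[\Theta_1,\ldots,\Theta_G]$, where
$$\Theta_g=(\Sigma_g+\Gamma\Gamma^\top)^{-1}\Gamma=\Sigma_g^{-1}\Gamma(I+\Gamma^\top\Sigma_g^{-1}\Gamma)^{-1}.$$
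Its column space is therefore
$$\mathcal V=\sum_{g=1}^G\Sigma_g^{-1}\mathcal M,\qquad \mathcal M=\operatorname{span}\{\mu_g-\mu_h\}.$$
The population MGQDA rule is the Bayes rule based on $\Theta^\top X$. We denote its error by $R_\Theta(P)$. Up to additive constants, the variables $\{v^\top X:v\in\mathcal V\}$ are unchanged if we apply an invertible affine map to $X$ or append independent normal noise.

Following Anderson and Bahadur (1962), define the separation of two groups by
$$D_{gh}(v)=\frac{v^\top(\mu_g-\mu_h)}{\|v\|_g+\|v\|_h},\qquad \Delta_{gh}=\max_{v\ne0}D_{gh}(v).$$
Thresholding $v^\top X$ at $v^\top\mu_g-D_{gh}(v)\|v\|_g$ has error $Q(D_{gh}(v))$ in both groups. Given one test for each pair, the *voting rule* predicts the group that wins all its tests, or group 1 if there is none. If all pairwise errors are at most $Q(d)$, the voting rule has error at most $(G-1)Q(d)$.

For $\kappa>1$, put
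$$\tau=\kappa+\kappa^{-1}-2,\qquad \rho=K(K(\kappa))=\frac{16\kappa(\kappa+1)^2}{(\kappa^2+6\kappa+1)^2}=\frac{16(\tau+4)}{(\tau+8)^2}<1.$$

**Proposition 2.1.** *If $\mu_g\ne\mu_h$ and $\kappa^{-1}\Sigma_g\preceq\Sigma_h\preceq\kappa\Sigma_g$, then $\max_{v\in\mathcal V\setminus\{0\}}D_{gh}(v)\ge\sqrt\rho\,\Delta_{gh}$.*

The Kantorovich constant enters twice. It first compares the harmonic and arithmetic means of two covariance matrices. It then measures the cost of using one mean in place of the other.

### 2.2 A Least Favorable Model

For $\Delta>0$, set
$$m=\sqrt\rho\,\Delta,\qquad a^2=\tau/8,\qquad b^2=\tau/(\tau+8),$$
with $a,b>0$. Let $\zeta_2=-1$, and $\zeta_g=1$ for $g\neq2$. Define a model $P_0$ on $\mathbb R^{G+1}$ with means $\mu_1=me_1$, $\mu_2=-me_1$, and $\mu_g=2\Delta e_g$ for $g\ge3$. In group $g$, with independent standard normal $\xi_j$, let
$$X_j=\mu_{gj}+\xi_j\quad(j\le G,\ j\ne2),\qquad X_2=\zeta_ga\xi_1+\xi_2,\qquad X_{G+1}=\zeta_gbX_2+\xi_{G+1}.$$

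**Proposition 2.2.** *The model $P_0$ satisfies $\Sigma_g\preceq\kappa\Sigma_h$ and $\Delta_{gh}\ge\Delta$ for all $g\ne h$. It has $\mathcal V=\operatorname{span}(e_1,\ldots,e_G)$, and*
$$R_\Theta(P_0)\ge2\pi_*\big(1-e^{-4m^2/\tau}\big)Q(m).$$

The last predictor has covariance $ab$ with $X_1$ in every group, so it can cancel part of the noise in $X_1$. Within each group, however, it is independent of $X_1$ given $X_2$. Every group-specific Fisher direction therefore discards it.

### 2.3 Sparse Embedding

Let $P$ be any model on $\mathbb R^k$, and let $r=\dim\mathcal V$. For $p\ge k$, append $p-k$ independent standard normal predictors and apply an invertible affine map. Let $\mathcal E_p(P)$ consist of the resulting models in which $\Theta$ and all group means vanish outside the first $r$ coordinates.

All members of $\mathcal E_p(P)$ have the same Bayes error, projected error $R_\Theta$, and separations as $P$. They also inherit any bound $\Sigma_g\preceq\kappa\Sigma_h$. They differ in where the discarded predictors are placed.

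## 3 Theoretical Results

Our first result applies to every Gaussian model.

**Theorem 1.** *Let $P$ be a model on $\mathbb R^k$, and let $\hat h$ be any classifier on $\mathbb R^p$, where $p\ge k$ and $n\ge1$.*

*(i) If $n<p-k$, then $\sup_{P'\in\mathcal E_p(P)}R(\hat h,P')\ge R_\Theta(P)$.*

*(ii) There is a constant $C_P$, depending only on $P$, such that some $P'\in\mathcal E_p(P)$ has all covariance eigenvalues in $[1/C_P,C_P]$ and satisfies $R(\hat h,P')\ge R_\Theta(P)-C_P\sqrt{n/p}$.*

This is a converse to the classification theorem of Wang and Wang (2026). The classifier may know $P$, the group means, and the support of $\Theta$. It still cannot use the information that the projection discards. Part (ii) shows that this persists for well-conditioned covariances when $n=o(p)$.

To state the minimax results, we use three conditions.

- **(C1) Sparsity:** $\Theta$ has at most $s$ nonzero rows, where $G\le s\le p$.
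- **(C2) Heterogeneity:** $\Sigma_g\preceq\kappa\Sigma_h$ for all $g,h$, where $\kappa>1$.
- **(C3) Separation:** $\Delta_{gh}\ge\Delta>0$ for all $g\ne h$.

Condition (C1) is the structural assumption behind MGQDA. Conditions (C2) and (C3) are affine invariant. Let $\mathcal P$ be the class of models on $\mathbb R^p$ that satisfy all three, and define
$$R^*=\inf_{\hat h}\sup_{P\in\mathcal P}R(\hat h,P),\qquad \bar R=\sup R_\Theta(P).$$
The second supremum is over models of any dimension that satisfy (C2) and (C3).

The worst-case Bayes error over $\mathcal P$ lies between $2\pi_*Q(\Delta)$ and $(G-1)Q(\Delta)$. The upper bound follows by voting. For the lower bound, take identity covariances, $\mu_1=-\mu_2=\Delta e_1$, and $\mu_g=2\Delta e_g$ for $g\ge3$.

**Theorem 2.** *If $s\ge G(G-1)$ and $n<p-3G(G-1)/2$, then*
$$\bar R\le R^*\le\bar R+C_G\sqrt{s\log(ep/s)/n},$$
*where $C_G$ depends only on $G$.*

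Thus the population MGQDA rule determines the minimax error, with no loss in the constant. The upper bound comes from a standard empirical risk argument and needs no irrepresentability or minimal signal condition. The next result evaluates this error.

**Theorem 3.** *With $m=\sqrt\rho\,\Delta$,*
$$2\pi_*\big(1-e^{-4m^2/\tau}\big)Q(m)\le\bar R\le(G-1)Q(m).$$
*The left side is also a lower bound for $R^*$ whenever $n<p-G-1$.*

For two equally likely groups, the ratio of the two sides tends to one as $\Delta\to\infty$ with $\kappa$ fixed. We finally determine how much data is needed to do better.

**Theorem 4.** *Fix $\kappa>1$. Let $n,\Delta\to\infty$ with $\Delta^2+s\log(ep/s)=o(n)$, and put $E_n=\log R^*/\log Q(\Delta)$.*

*(i) If $n<p-G-1$, then $E_n\to K(K(\kappa))$. If also $G=2$, $\pi_1=\pi_2$, and $\Delta^4\{\Delta^2+s\log(ep/s)\}=o(n)$, then $R^*/Q(\sqrt\rho\,\Delta)\to1$.*

*(ii) If $\liminf n/p>1$, then $\liminf E_n>K(K(\kappa))$.*

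*(iii) If $n/p\to\infty$, then $E_n\to1$.*

The minimax exponent is therefore constant over the whole range $\Delta^2+s\log(ep/s)\ll n<p-G-1$. It rises as soon as $n$ exceeds $p$ by a fixed fraction.

**Remark 1.** The lower bounds do not rely on violating the conditions of Wang and Wang (2026). For $P=P_0$, the families constructed in the proof of Theorem 1 share one matrix $\Theta$. Each $\Theta_g$ has full column rank and support $S=\{1,\ldots,G\}$. The absolute row sums of $\Sigma_{g,S^cS}\Sigma_{g,SS}^{-1}$ are at most $b<1$. Hence the nondegeneracy and irrepresentability conditions of their Theorem 3 hold.

**Remark 2.** Without a fixed bound on $\kappa$, exponential accuracy is lost. For $\Delta\ge1$, choose $\kappa$ so that $\tau=\Delta^2$. Then $80/81\le m^2\le16$, and Theorem 3 gives $R^*\ge c\pi_*\Delta^{-2}$ for $n<p-G-1$. Every Bayes error in this class is at most $(G-1)e^{-\Delta^2/2}$.

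## 4 Numerical Illustration

The following values are evaluations of the formula for $\rho$.

| $\kappa$ | 2 | 4 | 10 | 30 | 100 |
|---|---|---|---|---|---|
| $\rho$ | 0.997 | 0.952 | 0.747 | 0.395 | 0.145 |

Mild heterogeneity costs little, since $1-\rho\sim(\kappa-1)^4/64$ as $\kappa\to1$. Strong heterogeneity is expensive, since $\rho\sim16/\kappa$ as $\kappa\to\infty$.

For example, take two equally likely groups with $\kappa=30$ and $\Delta=5$. Every model in $\mathcal P$ has Bayes error below $2.9\times10^{-7}$ and projected error below $8.5\times10^{-4}$. If $n<p-3$, every classifier has worst-case error above $6.3\times10^{-4}$.

## 5 Discussion

In the high-dimensional range of Theorem 2, the population target of MGQDA cannot be improved in the worst case. A better guarantee requires more assumptions, such as sparsity of the differences $\Sigma_g^{-1}-\Sigma_h^{-1}$.

Three limitations remain. First, our upper bounds search over supports, so they do not show that the convex MGQDA estimator succeeds with $s\log(ep/s)=o(n)$. Second, the lower bound up to $n=p-G-2$ uses covariances with small eigenvalues, which (C1)–(C3) allow. For bounded eigenvalues we prove only the additive bound in Theorem 1(ii). Third, we do not determine the exponent when $n/p$ has a finite limit greater than one.

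## Appendix

### A.1 Proof of Proposition 2.1

Put $\delta=\mu_g-\mu_h$ and $S_t=(1-t)\Sigma_g+t\Sigma_h$. For $x,y>0$ we have $(x+y)^2=\min_{0<t<1}\{x^2/t+y^2/(1-t)\}$. Hence
$$D_{gh}(v)^2=\sup_t\frac{t(1-t)(v^\top\delta)^2}{v^\top S_tv},\qquad \Delta_{gh}^2=\sup_t\,t(1-t)\,\delta^\top S_t^{-1}\delta.\tag{1}$$

Fix $t$ and take $v=\{(1-t)\Sigma_g^{-1}+t\Sigma_h^{-1}\}\delta\in\mathcal V$. Choose coordinates in which $\Sigma_g=I$ and $\Sigma_h=\operatorname{diag}(x_i)$, so that $x_i\in[1/\kappa,\kappa]$. Define
$$w_i=\frac{\delta_i^2}{1-t+tx_i},\qquad y_i=(1-t+tx_i)(1-t+t/x_i)=1+t(1-t)(x_i+x_i^{-1}-2).$$
Then $1\le y_i\le L$, where $L=1+\tau/4=1/K(\kappa)$. Moreover,
$$\delta^\top S_t^{-1}\delta=\sum w_i,\qquad v^\top\delta=\sum w_iy_i>0,\qquad v^\top S_tv=\sum w_iy_i^2.$$
Since $y_i^2+L\le(1+L)y_i$,
$$2\Big(L\sum w_i\sum w_iy_i^2\Big)^{1/2}\le\sum w_iy_i^2+L\sum w_i\le(1+L)\sum w_iy_i.$$
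Thus $(v^\top\delta)^2/v^\top S_tv\ge K(L)\,\delta^\top S_t^{-1}\delta$. Because $K(x)=K(1/x)$, we have $K(L)=\rho$. Taking the supremum over $t$ in (1) finishes the proof. ∎

### A.2 Proof of Proposition 2.2

*Heterogeneity.* Only the coordinates $(1,2,G+1)$ have group-dependent covariance. On this block the covariance is $L_\zeta L_\zeta^\top$, where
$$L_\zeta=\begin{pmatrix}1&0&0\\ \zeta a&1&0\\ ab&\zeta b&1\end{pmatrix},\qquad L_-^{-1}L_+=\begin{pmatrix}1&0&0\\2a&1&0\\2ab&2b&1\end{pmatrix}.$$
Changing the sign of $X_2$ interchanges the two covariance matrices. Their three generalized eigenvalues are therefore closed under inversion, and have the form $x,1,1/x$. Since $(1+a^2)(1+b^2)=1+\tau/4$, their sum is
$$\|L_-^{-1}L_+\|_F^2=3+4(a^2+b^2+a^2b^2)=3+\tau.$$
Hence $x\in\{\kappa,1/\kappa\}$.

*Separation.* For a pair containing a group $g\ge3$, the direction $\pm e_g$ gives separation $\Delta$. In groups 1 and 2, the variable $X_1-tX_{G+1}$ has means $\pm m$ and common variance $(1-tab)^2+t^2(1+b^2)$. The minimum of this variance over $t$ is
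$$\Big(1+\frac{a^2b^2}{1+b^2}\Big)^{-1}=\Big(1+\frac{\tau^2}{16(\tau+4)}\Big)^{-1}=\rho.$$
Thus $\Delta_{12}\ge m/\sqrt\rho=\Delta$.

*Projection.* We have $\mathcal M=\operatorname{span}(e_1,e_3,\ldots,e_G)$. Direct multiplication gives $\Sigma_g^{-1}e_1=(1+a^2)e_1-\zeta_gae_2$, and $\Sigma_g^{-1}e_j=e_j$ for $3\le j\le G$. Both signs occur, so $\mathcal V=\operatorname{span}(e_1,\ldots,e_G)$.

*Error.* In groups 1 and 2, the coordinates $3,\ldots,G$ are independent noise. Put $Z=X_2+am$. The densities of $(X_1,Z)$ in these two groups are
$$f_\pm(x,z)=\varphi(x\mp m)\varphi(z\mp ax),\qquad \log(f_+/f_-)=2x(m+az).$$
The reflection $x\mapsto-x$ interchanges them, so
$$R_\Theta(P_0)\ge\pi_*\int\min(f_+,f_-)=2\pi_*\Pr\{X_1(m+aZ)<0\mid Y=1\}.$$
In group 1, $m+aZ$ is normal with mean $m(1+a^2)$ and variance $a^2(1+a^2)$. The last probability is therefore at least $Q(m)-Q(m\sqrt{1+8/\tau})$. Since $Q(x)e^{x^2/2}$ is decreasing, the subtracted term is at most $e^{-4m^2/\tau}Q(m)$. ∎

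### A.3 Proof of Theorem 1

Every nonzero $\delta\in\mathcal M$ has $\delta^\top\Sigma_1^{-1}\delta>0$. Hence $\mathcal V^\perp\cap\mathcal M=\{0\}$, and $\mathcal V+\mathcal M^\perp=\mathbb R^k$. Complete a basis of $\mathcal V$ with $q=k-r$ vectors from $\mathcal M^\perp$. After centering, this gives coordinates $(U,H)\in\mathbb R^r\times\mathbb R^q$ in which $U$ is the MGQDA projection and $E(H\mid Y)=0$. The Bayes error based on $U$ is $R_\Theta(P)$.

If $q=0$, then $R_\Theta(P)$ is the Bayes error and both claims are immediate. Assume $q\ge1$, and give the test observation the index $n+1$.

*Part (i).* For $0<\varepsilon\le1$ and an orthogonal matrix $O$ of order $p-r$, consider the predictors
$$(U,W),\qquad W=O\begin{pmatrix}\varepsilon H\\ Z\end{pmatrix},\qquad Z\sim\mathcal N(0,I_{p-k}),$$
where $Z$ is independent of $(Y,U,H)$. Each such model belongs to $\mathcal E_p(P)$. Draw $O$ once from Haar measure, and stack the $n+1$ observations as rows. Then $\mathbf W=[\varepsilon\mathbf H,\mathbf Z]O^\top$.

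Two matrices of the same shape with the same row Gram matrix differ by an orthogonal right factor. Given all $(Y_i,U_i,H_i,Z_i)$, the law of $\mathbf W$ therefore depends only on
$$\varepsilon^2\mathbf H\mathbf H^\top+\mathbf Z\mathbf Z^\top.$$
Since $p-k\ge n+1$, the Wishart matrix $\mathbf Z\mathbf Z^\top$ has a Lebesgue density on the symmetric matrices of order $n+1$. It is independent of all $(Y_i,U_i,H_i)$, and translation is continuous in $L^1$. By dominated convergence, the joint law of $\mathbf W$ and all $(Y_i,U_i)$ converges in total variation, as $\varepsilon\to0$, to its law at $\varepsilon=0$.

At $\varepsilon=0$, the pair $(Y_{n+1},U_{n+1})$ is independent of the training sample and $W_{n+1}$ jointly. Any classifier is then a randomized function of $U_{n+1}$, and has error at least $R_\Theta(P)$. The supremum over $\mathcal E_p(P)$ is at least each Haar average, which proves (i).

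*Part (ii).* For $y\in\mathbb R^n$ and $t\in\mathbb R$, let $\nu_{y,t}$ be the equal mixture of $\mathcal N((y,t),I_{n+1})$ and $\mathcal N(-(y,t),I_{n+1})$. We first show that
$$\mathrm{KL}(\nu_{y,t}\,\|\,\nu_{y,0})\le\|y\|^2t^2+t^4/2.\tag{2}$$
At a point $(w,w')\in\mathbb R^n\times\mathbb R$, put $u=y^\top w$ and $u'=tw'$. The log likelihood ratio is
$$-t^2/2+\log\cosh u'+\log(1+\tanh u\tanh u')\le-t^2/2+u'^2/2+\tanh u\tanh u'.$$
Both sides are even in $(w,w')$, so we may take expectations under the first mixture component. There $u\sim\mathcal N(\|y\|^2,\|y\|^2)$ and $u'\sim\mathcal N(t^2,t^2)$ are independent. Since $\tanh$ is odd, increasing and 1-Lipschitz, we have $0\le E\tanh u\le\|y\|^2$ and $0\le E\tanh u'\le t^2$. Together with $Eu'^2=t^2+t^4$, this proves (2).

Rescale $H$ so that $\operatorname{cov}(H\mid U,Y=g)\succeq I_q$ for every $g$. We may then write $H=H'+Z_0$, where $Z_0\sim\mathcal N(0,I_q)$ is independent of $(Y,U,H')$, and $(U,H')$ is Gaussian in each group.

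Choose $q$ disjoint blocks of size $\ell=\lfloor(p-r)/q\rfloor\ge p/(2k)$ among the last $p-r$ coordinates. Let column $j$ of a $(p-r)\times q$ matrix $O$ have independent uniform entries $\pm\ell^{-1/2}$ on block $j$, and zeros elsewhere. Set $W=OH'+Z$, with independent $Z\sim\mathcal N(0,I_{p-r})$. The columns of $O$ are orthonormal. For every choice of signs, $(U,W)$ therefore defines a member of $\mathcal E_p(P)$. Its covariance eigenvalues are those of $(U,H)$, together with ones.

Compare this experiment with the one in which $W_{n+1}=Z_{n+1}$. In the second experiment every classifier has error at least $R_\Theta(P)$, as in part (i). Given all $(Y_i,U_i,H_i')$, the columns of $\mathbf W$ are independent in both experiments. A column in block $j$ has law $\nu_{y,t}$ in the first and $\nu_{y,0}$ in the second, with
$$y=(H'_{1j},\ldots,H'_{nj})/\sqrt\ell,\qquad t=H'_{n+1,j}/\sqrt\ell.$$
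By (2), the divergence between the experiments is at most
$$\frac1\ell\sum_{j=1}^q\Big\{n\,(EH_j'^2)^2+\tfrac12EH_j'^4\Big\}\le C_Pn/p.$$
Pinsker's inequality gives the claimed bound on average over the signs, and hence for some choice of signs. ∎

### A.4 Proofs of Theorems 2 and 3

*Lower bound in Theorem 2.* Take a model $P$ satisfying (C2) and (C3). Enlarge $\mathcal V$ by one maximizer of $D_{gh}$ for each unordered pair. Let $B$ be a basis of the enlarged space, whose dimension is at most $3G(G-1)/2$.

The law $P'$ of $(B^\top X,Y)$ still satisfies (C2) and (C3). If $\delta\in\mathcal M$ and $\Sigma_g^{-1}\delta=Bw$, then $(B^\top\Sigma_gB)^{-1}B^\top\delta=w$. Thus $P'$ has the same projected variables as $P$, and $R_\Theta(P')=R_\Theta(P)$. Since $r\le G(G-1)\le s$, we have $\mathcal E_p(P')\subset\mathcal P$. Theorem 1(i) gives $R^*\ge R_\Theta(P)$, and we take the supremum over $P$.

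*Upper bound in Theorem 2.* Consider the rules $x\mapsto\arg\max_g q_g(B^\top x)$, with ties broken by index. Here $B$ is a $p\times G(G-1)$ matrix with at most $s$ nonzero rows, and each $q_g$ is a polynomial of degree at most two. This class contains the population MGQDA rule of every $P\in\mathcal P$.

We use Theorem 2.2 of Goldberg and Jerrum (1995). If a class of sets has $N$ real parameters, and membership is a fixed Boolean formula in $t$ polynomial equalities or inequalities of degree at most $d$, then its VC dimension is at most $2N\log_2(8edt)$. For a fixed support, our error sets have $N\le C_Gs$, $d\le5$, and $t\le C_G$.

The uniform deviation between empirical and true error on one support therefore has mean at most $C_G\sqrt{s/n}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $C/n$. Maximizing over $\binom ps\le(ep/s)^s$ supports gives an expected deviation of at most $C_G\sqrt{s\log(ep/s)/n}$. The empirical error minimizer exceeds $R_\Theta(P)$ in expected error by at most twice this amount. ∎

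*Theorem 3.* By Proposition 2.1, a voting rule based on $\Theta^\top X$ has error at most $(G-1)Q(m)$. The Bayes rule based on $\Theta^\top X$ does at least as well. Proposition 2.2 gives the lower bound on $\bar R$. For the lower bound on $R^*$, apply Theorem 1(i) to $P_0$, which has $k=G+1$ and $r=G\le s$. ∎

### A.5 Proof of Theorem 4

We use the following standard bound (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$, an $N\times d$ standard Gaussian matrix $\mathbf Z$ satisfies $\big|\|\mathbf Zu\|-\sqrt N\big|\le\sqrt d+t$ for all unit vectors $u$. The estimator in the next lemma is a constrained form of the minimax probability machine of Lanckriet et al. (2002).

**Lemma A.1.** *Let $\mathcal A$ be a fixed union of $M$ subspaces of dimension at most $d$, and suppose $d_*=\max_{\mathcal A\setminus\{0\}}D_{gh}\ge1$. Let $0<\eta<1/4$ and $n\eta^2\ge C(d+\log M)$. From $n$ observations one can construct $\hat v\in\mathcal A$ and a threshold such that, with probability at least $1-Ce^{-cn\eta^2}$,*

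- *$D_{gh}(\hat v)\ge(1-4\eta)d_*$, and*
- *both conditional errors of the test are at most $Q((1-4\eta)d_*)$.*

*The constants depend only on $G$ and $\pi_*$.*

*Proof.* Except with probability $Ce^{-cn}$, every group has at least $\pi_*n/2$ observations. Let $\bar X_j$ and $\widehat\Sigma_j$ be the sample mean and unbiased sample covariance, and put $\hat\sigma_j(v)=(v^\top\widehat\Sigma_jv)^{1/2}$. Whiten on each subspace, apply the Gaussian bound, and take a union bound. With the stated probability, for all $v\in\mathcal A$ and $j\in\{g,h\}$,
$$|v^\top(\bar X_j-\mu_j)|\le\eta\|v\|_j,\qquad \big|\hat\sigma_j(v)-\|v\|_j\big|\le\eta\|v\|_j.$$
Let $\hat v$ maximize $v^\top(\bar X_g-\bar X_h)/\{\hat\sigma_g(v)+\hat\sigma_h(v)\}$ over $\mathcal A$. The maximum $\hat d$ is at least $(d_*-\eta)/(1+\eta)$. Use the threshold $\hat c=\hat v^\top\bar X_g-\hat d\hat\sigma_g(\hat v)=\hat v^\top\bar X_h+\hat d\hat\sigma_h(\hat v)$. Both $(\hat v^\top\mu_g-\hat c)/\|\hat v\|_g$ and $(\hat c-\hat v^\top\mu_h)/\|\hat v\|_h$ are then at least
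$$(1-\eta)\hat d-\eta\ge(1-4\eta)d_*.$$
This proves both claims. ∎

Choose $\eta\to0$ so that $\Delta^2+s\log(ep/s)=o(n\eta^2)$. Then $e^{-cn\eta^2}=o(Q(\Delta))$ for every fixed $c>0$.

*Part (i).* Apply Lemma A.1 to the set of $s$-sparse vectors, which contains $\mathcal V$. Proposition 2.1 and voting give
$$R^*\le(G-1)Q((1-4\eta)m)+Ce^{-cn\eta^2}.$$
Together with Theorem 3, this proves $E_n\to\rho$. Under the additional conditions we can also choose $\eta\Delta^2\to0$. Mills' ratio then gives $Q((1-4\eta)m)/Q(m)\to1$, which proves the refinement.

*Part (iii).* Apply Lemma A.1 with $\mathcal A=\mathbb R^p$, choosing $\eta\to0$ so that also $p=o(n\eta^2)$. This gives $R^*\le(G-1)Q((1-4\eta)\Delta)+o(Q(\Delta))$. The worst-case Bayes error gives $R^*\ge2\pi_*Q(\Delta)$.

*Part (ii).* We improve the sparse direction by one preconditioned gradient step. Assume $n\ge(1+\alpha)p$ for a fixed $\alpha\in(0,1]$. Constants below depend only on $G,\pi_*,\kappa,\alpha$.

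Split the sample into four parts, the last three of size $\lfloor\alpha n/12\rfloor$. Except with probability $Ce^{-cn}$, every group has at least $cn$ observations in every part. Condition on the labels where needed. For a pair $(g,h)$, proceed as follows.

1. From the first part, compute the pooled within-group covariance $A$.
2. From the second, obtain an $s$-sparse direction $v$ by Lemma A.1.
3. From the third, compute $\hat\delta=\bar X_g-\bar X_h$, $\widehat\Sigma_g$ and $\widehat\Sigma_h$, and form
$$\mathcal A=\operatorname{span}\{v,\ A^{-1}\hat\delta,\ A^{-1}\widehat\Sigma_gv,\ A^{-1}\widehat\Sigma_hv\}.$$
4. Apply Lemma A.1 to $\mathcal A$, using the fourth part.

Put $d=D_{gh}(v)$. Except with probability $Ce^{-cn\eta^2}$, we have $d\ge(1-4\eta)\sqrt\rho\,\Delta_{gh}\ge1$ for large $n$. We will show that, except with probability of the same order,
$$\max_{\mathcal A\setminus\{0\}}D_{gh}\ge(\sqrt\rho+c)\Delta_{gh}.\tag{3}$$
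Step 4 and voting then give $\liminf E_n\ge(\sqrt\rho+c)^2$, as required.

Given $v$, the construction of $\mathcal A$ is equivariant under linear maps. For the analysis we may therefore take $\Sigma_g=I$ and $\|v\|=1$. All covariance eigenvalues then lie in $[1/\kappa,\kappa]$.

*Conditioning of $A$.* In distribution, $A=\mathbf T^\top\mathbf T/N$, where $\mathbf T$ has $N$ independent centered Gaussian rows, each with one of the covariances $\Sigma_j$. Here $N$ is the size of the first part minus $G$. For large $n$,
$$N\ge(1-\alpha/3)n\ge(1+\alpha/3)p.$$
Applying the Gaussian bound to each group gives $\|\mathbf T\|\le C_0\sqrt N$, except with probability $Ce^{-cn}$.

For a unit vector $u$, the density of $\mathbf Tu$ is at most $(\kappa/2\pi)^{N/2}$. Hence $\Pr(\|\mathbf Tu\|\le2\varepsilon\sqrt N)\le(C\varepsilon)^N$. The unit sphere has an $(\varepsilon/C_0)$-net of size at most $(3C_0/\varepsilon)^p$. Since $p\le N/(1+\alpha/3)$, the union bound over this net is at most $e^{-N}$ for a small constant $\varepsilon$. Thus $cI\preceq A\preceq CI$, except with probability $Ce^{-cn}$.

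*The gradient.* If $d\ge(1+\sqrt\rho)\Delta_{gh}/2$, then (3) holds because $v\in\mathcal A$ and $\rho<1$. Otherwise, put $\delta=\mu_g-\mu_h$ and define
$$f(u)=\|u\|_g+\|u\|_h,\qquad F(u)=\delta^\top u/d-f(u),$$
$$\gamma=\nabla F(v)=\frac\delta d-\frac{\Sigma_gv}{\|v\|_g}-\frac{\Sigma_hv}{\|v\|_h}.$$
Then $F(v)=0$. The inequality $D_{gh}(\delta)\le\Delta_{gh}$ gives $\|\delta\|\le(1+\sqrt\kappa)\Delta_{gh}$, so $\|\gamma\|\le C$. For a unit maximizer $u_*$ of $D_{gh}$, the Cauchy–Schwarz inequality gives
$$\gamma^\top u_*\ge F(u_*)=(\Delta_{gh}/d-1)f(u_*)\ge c.$$
Consequently $z=A^{-1}\gamma$ satisfies $\|z\|\le C$ and $z^\top\gamma\ge c$.

*The step.* Define
$$\hat\gamma=\frac{\hat\delta}d-\frac{\widehat\Sigma_gv}{\|v\|_g}-\frac{\widehat\Sigma_hv}{\|v\|_h},\qquad w=A^{-1}\hat\gamma\in\mathcal A.$$
This vector is used only in the analysis. Since $p\le n$, the Gaussian bound gives $\|w\|\le C$, except with probability $Ce^{-cn}$.

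The vectors $z$ and $v$ are independent of the third part of the sample. Given these vectors, $z^\top(\hat\gamma-\gamma)$ is the sum of a centered normal variable with variance $\mathcal O(1/n)$ and two centered averages. Each average has at least $cn$ independent terms, which are products of normal variables with bounded variances. By Bernstein's inequality, except with probability $Ce^{-cn}$,
$$\gamma^\top w=z^\top\hat\gamma\ge z^\top\gamma/2\ge c.$$

The Hessian of $F$ has norm at most $C$ on the ball $\|u-v\|\le1/2$. For a small constant $t>0$, Taylor's theorem therefore gives $F(v+tw)\ge ct-Ct^2\ge c'>0$. It follows that
$$D_{gh}(v+tw)=d\Big\{1+\frac{F(v+tw)}{f(v+tw)}\Big\}\ge(1+c'')d$$
for a constant $c''>0$. Since $d\ge(1-4\eta)\sqrt\rho\,\Delta_{gh}$ and $\eta\to0$, this proves (3). ∎
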